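# Differentially Private Uniform Prices for Traffic Offload Are Nearly Efficient in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government that pays passengers to switch to public transport would like to offer all of them the same price. Passengers who can influence that price, however, have a reason to hold back. Differential privacy limits the gain of each passenger to $\epsilon$, but for $N$ passengers this argument leaves a welfare loss of order $\sqrt N$ at best. We show that the loss can be made essentially independent of $N$, for arbitrary inconvenience costs on $S$ origin-destination pairs. Under two-way communication, passengers submit binding bids. One price drawn from the exponential mechanism then loses at most $12S/\epsilon$ per round in every equilibrium, when deficits are measured in expectation. This is optimal up to a constant. Under one-way communication, the government only posts prices and observes total offload, and passengers may be arbitrarily patient. We give a pricing rule whose entire price path is $\epsilon$-differentially private. Its loss per round over a long horizon is $\mathrm{poly}(S,\log N)/\epsilon$ in every equilibrium and under all undominated strategies. If each passenger serves one origin-destination pair and responds smoothly to prices, the loss is $\tilde O(S/\epsilon)$, even when deficits are charged in every round.

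## I. Introduction

Cities can relieve congestion by paying travelers to leave their cars at home. The right payment depends on how inconvenient the switch is, which only the travelers know. Niu and Clark [1] studied this problem under differential privacy in two settings. Under two-way communication, passengers bid and receive individual payments. Under one-way communication, the government broadcasts a price and adjusts it according to the observed offload.

A common price is simple to administer and treats everyone alike, but it raises two difficulties. First, responses to a price act as bids. The one-way analysis in [1] takes passengers to be myopic, so that truthfulness plays no role. A daily commuter, however, may decline today's offer in order to raise tomorrow's. Commuters can also use the public price to monitor and punish each other.

Second, the usual link between privacy and incentives [2] is too weak to resolve this. It allows each passenger to forgo about $\epsilon$ per round in order to move the price, so together they may waste $\epsilon N$. Privacy itself costs order $S/\epsilon$. The resulting guarantee is no better than $\sqrt{SN}$ for any $\epsilon$.

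In this paper we remove the polynomial dependence on $N$. The idea is to keep each passenger's influence small relative to the variation of the posted price, direction by direction. Then only passengers who are nearly indifferent on the scale of that variation will distort their behavior. If there are many of them, total offload reacts strongly to the variation, and the government shrinks the variation and the influence together. Our contributions are the following.

- Under two-way communication, one private price loses at most $12S/\epsilon$ per round in every equilibrium (Theorem 1). We assume nothing about convexity, substitutability or the distribution of costs.
- Under one-way communication with one origin-destination (OD) pair per passenger, as in [1], we obtain a loss of $\tilde O(S/\epsilon)$ per round against arbitrarily patient passengers (Theorem 2).
- Under one-way communication with arbitrary costs that couple the OD pairs, we obtain a loss of $\mathrm{poly}(S,\log N)/\epsilon$ per round (Theorem 3). This is our main result.
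- Every private mechanism in either setting loses $\Omega(S/\epsilon)$ per round (Proposition 1).

Section II reviews earlier work, and Section III gives the model. Sections IV and V treat the two settings. Section VI proves the lower bound, and Section VII concludes.

## II. Related Work

The gain from manipulating competitive prices often vanishes in large markets [3], yet uniform-price auctions can have poor equilibria [4]. The observation that uncertainty disciplines supply bids is due to Klemperer and Meyer [5]. Fast convergence to efficiency is known for one good, under distributional assumptions [6] or with convex costs and complete information [7]. For several goods, the closest results are those of Cole and Tao [8] and Feldman et al. [9]. They show that the price of anarchy tends to one when supply or participation is uncertain. Their auctions are static and exactly feasible, and the additive loss that they allow grows with the market. We relax feasibility to a penalty on deficits and obtain a loss that is at most polylogarithmic in $N$.

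McSherry and Talwar [2] introduced the exponential mechanism and showed that privacy implies approximate truthfulness. This has been applied to prices in convex programs [10] and in call auctions [11]. The welfare guarantees there concern truthful reports. Exact truthfulness is obtained in [12] with individual payments, and in [13] with a different price for each agent and a supply requirement of order $\sqrt N$.

In repeated games, noisy public signals make individual players negligible [14], [15], and Pai, Roth and Ullman [16] quantify this through differential privacy. Such arguments give the bound $\epsilon N$ above. Work on learning prices from strategic buyers relies on impatience or on limited participation [17], [18]. Our passengers are present in every round and need not discount.

We borrow several tools. Theorem 1 is a smoothness argument in the sense of [19], and Lemma 1 is a form of a standard estimate for Gibbs distributions [20]. Section V uses the sparse vector technique [21], the online Newton step [22], and re-solving for a remaining target [23]. Probing until a signal becomes significant is familiar from bandit convex optimization [24].

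## III. Problem Formulation

### A. Problem Overview

There are $S$ OD pairs, $N\ge2$ passengers and $T$ rounds. The target offload per round is $Q\in[0,N]^S$. Units are chosen so that one unit of deficit costs one.

The type of passenger $i$ consists of a compact set $X_i\subseteq\{q\in\mathbb R^S_{\ge0}:\|q\|_1\le1\}$ containing $0$ and a continuous cost $C_i:X_i\to[0,\infty)$ with $C_i(0)=0$. Neither needs to be convex. Types are private and fixed over time. In round $t$ there is one price vector $p_t$, and a passenger who supplies $q$ obtains $\langle p_t,q\rangle-C_i(q)$. There are no other payments. All maps below are assumed measurable.

Define the surplus and the *sacrifice*
$$U_i(p)=\max_{q\in X_i}\{\langle p,q\rangle-C_i(q)\},\qquad r_i(p,q)=U_i(p)-\langle p,q\rangle+C_i(q)\ge0 .$$
Fix a maximizer $q_i^*(p)$. The function $U_i$ is convex and $1$-Lipschitz in $\ell_\infty$, and $q_i^*(p)$ is a subgradient. On $P=[0,1]^S$ we have $0\le U_i\le1$. For a target $R\in\mathbb R^S$ put
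$$G=\sum_iU_i,\qquad F_R(p)=G(p)-\langle p,R\rangle,\qquad F_R^*=\min_PF_R .$$

Let $q_t=\sum_iq_{i,t}$ and $\mathcal C=\sum_{i,t}C_i(q_{i,t})$. Write $\pi(v)=\sum_s[v_s]^+=\max_{p\in P}\langle p,v\rangle$ for the penalty on a deficit $v$. Deficits may be charged in each round, on the total, or on the expected total:
$$\Lambda^{\rm round}=\mathcal C+\sum_t\pi(Q-q_t),\qquad \Lambda^{\rm total}=\mathcal C+\pi\Big(TQ-\sum_tq_t\Big),$$
$$\Lambda^{\rm mean}=\mathbb E\,\mathcal C+\pi\Big(TQ-\mathbb E\sum_tq_t\Big).$$
The expectation is over the government's randomness. The first cost is the one used in [1]. It calls for continuous responses, since a common price cannot reliably split a group of identical passengers with indivisible trips.

Since $C_i(q)\ge\langle p,q\rangle-U_i(p)$, all three costs are at least $\Lambda^*=-TF_Q^*\ge0$. We measure loss against $\Lambda^*$. Our upper bounds therefore hold against a planner who knows all types and dictates all actions.

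### B. Case 1: Two-way Communication

Each passenger submits a bid $(\bar X_i,\bar C_i)$ of the same form as a type, with $\bar X_i\subseteq X_i$. Let $\bar U_i$, $\bar q_i$ and $\bar F$ denote $U_i$, $q_i^*$ and $F_Q$ computed from the bids, and let $\bar q=\sum_i\bar q_i$. Bids are binding: at price $p$, passenger $i$ supplies $\bar q_i(p)$.

### C. Case 2: One-way Communication

In each round the government posts $p_t$, passengers choose freely, and the government observes $q_t$. The *record* consists of the prices and any other values that the government publishes. Passengers see the record but not each other's actions. A pure strategy maps the current record to an action. Mixed, correlated and Bayesian play correspond to a random pure profile that is independent of the government's noise.

Passenger $i$ weights round $t$ by $a_{i,t}$, where $a_{i,1}\ge\dots\ge a_{i,T}>0$. Equal weights are allowed. We call play *rational* if it is a Nash, Bayes–Nash or correlated equilibrium, or if no passenger uses a weakly dominated strategy.

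### D. Notion of Privacy

**Definition 1.** A mechanism is *$\epsilon$-differentially private* if replacing one passenger's bid, or one passenger's type and entire strategy, changes the probability of any set of complete records by a factor of at most $e^\epsilon$.

One budget $\epsilon\in(0,1]$ thus covers the whole horizon. We write $\mathrm{Lap}(b)$ for the Laplace distribution with scale $b$, and $\|B\|$ for the spectral norm of a matrix.

## IV. Solution for the Two-way Communication Setting

Clearing the bids exactly can lose a constant per passenger. Let $S=1$ and $Q=N/2$, and let the government choose the highest clearing price in $P$. Half of the passengers have one trip at cost $1/2$ and bid zero. The others have one trip at cost $1/4$ and stay out. The price is $1$, and an outsider can be selected only at price zero. This is a Nash equilibrium with loss $N/8$ per round. We therefore randomize the price.

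> **Algorithm 1.** Set $\eta=\epsilon/4$. Draw $p$ from the density $\mu\propto e^{-\eta\bar F}$ on $P$, and post it in all rounds.

**Theorem 1.** *Algorithm 1 is $\epsilon$-differentially private. For any types and bids, let $\mathrm{gain}_i$ be the change in the expected utility per round of passenger $i$ when that passenger alone switches to the truthful bid. Then*
$$\frac{\Lambda^{\rm mean}-\Lambda^*}{T}\le\frac{12S}{\epsilon}+2\sum_i\mathrm{gain}_i .$$
*Hence the expected loss per round is at most $12S/\epsilon$ in every Nash or coarse correlated equilibrium, and in every Bayes–Nash equilibrium for any joint prior on types.*

We first give a lemma.

**Lemma 1.** *For every $y\in P$, we have $\mathbb E_\mu\langle p-y,\bar q(p)-Q\rangle\le S/\eta$.*

*Proof.* The function $\bar F$ is Lipschitz, with gradient $\bar q-Q$ almost everywhere. For $0\le h<1$, the set $(1-h)P+hy$ lies in $P$. Therefore
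$$(1-h)^S\int_Pe^{-\eta\bar F(p-h(p-y))}\,dp\le\int_Pe^{-\eta\bar F(p)}\,dp .$$
Equality holds at $h=0$, so the right derivative of the left side at $0$ is nonpositive. This is the claim. ∎

*Proof of Theorem 1.* Replacing one bid changes $\bar F$ by at most $1$ on $P$. It thus changes $\mu$ by a factor of at most $e^{2\eta}$, which proves privacy.

Fix $i$ and define
$$\bar r_i=\mathbb E_\mu r_i(p,\bar q_i(p)),\qquad \kappa_i=\mathbb E_\mu\langle p-\mathbb E_\mu p,\bar q_i(p)\rangle .$$
Consider the affine functions
$$\ell(y)=\langle y,\mathbb E_\mu\bar q_i\rangle-\mathbb E_\mu C_i(\bar q_i),\qquad \bar\ell(y)=\langle y,\mathbb E_\mu\bar q_i\rangle-\mathbb E_\mu\bar C_i(\bar q_i).$$
They satisfy $\ell\le U_i$ and $\bar\ell\le\bar U_i$, with
$$\mathbb E_\mu(U_i-\ell)=\bar r_i+\kappa_i,\qquad \mathbb E_\mu(\bar U_i-\bar\ell)=\kappa_i .$$
Their difference $\ell-\bar\ell$ is a constant $a$. So $w=U_i-\bar U_i$ satisfies
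$$\mathbb E_\mu|w-a|\le\bar r_i+2\kappa_i .$$

Let $\mu_h\propto\mu e^{-h\eta w}$ for $h\in[0,1]$. Then $\mu_1$ is the price density when $i$ is truthful. Since $|w|\le1$, we have $\mu_h\le e^{2\eta}\mu$. Since $0\le U_i\le1$,
$$\Big|\frac{d}{dh}\mathbb E_{\mu_h}U_i\Big|=\eta\,|\mathrm{Cov}_{\mu_h}(U_i,w-a)|\le\eta e^{2\eta}(\bar r_i+2\kappa_i)\le\frac{\bar r_i}2+\kappa_i .$$
It follows that
$$\mathrm{gain}_i=\mathbb E_{\mu_1}U_i-\mathbb E_\mu U_i+\bar r_i\ge\bar r_i/2-\kappa_i .$$
Lemma 1 with $y=\mathbb E_\mu p$ gives $\sum_i\kappa_i\le S/\eta$. Hence $\sum_i\bar r_i\le2S/\eta+2\sum_i\mathrm{gain}_i$. Finally, by Lemma 1 again,
$$\frac{\Lambda^{\rm mean}}T=\sum_i\bar r_i-\mathbb E_\mu F_Q+\max_{y\in P}\mathbb E_\mu\langle p-y,\bar q-Q\rangle\le\sum_i\bar r_i-F_Q^*+\frac S\eta .$$
This proves the inequality. In each of the listed equilibria, $\mathrm{gain}_i$ has nonpositive expectation. ∎

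**Remark 1.** Redrawing the price in each round leaves incentives unchanged and gives $\mathbb E\Lambda^{\rm total}\le\Lambda^{\rm mean}+N\sqrt{ST}$. Privacy then holds only per round. The next section controls realized deficits with a single privacy budget, and it needs no bids.

## V. Solution for the One-way Communication Setting

We first describe a probing step and the behavior that it induces. We then build two mechanisms from it.

### A. The Probing Step

The step works in dimension $d$, which will be $1$ or $S$. Fix an integer $L$ with $2^L\ge(4SN)^3$. Given a center $c$ and an invertible matrix $B$ with columns $b_1,\dots,b_d$, the *probes of level $j$* are the prices $c\pm jb_s$, for $j=1,\dots,L$. There are $2dL$ probes in all.

A *cycle* posts each probe of level $j$ for $n_0\,2^{L-j}$ rounds, in a fixed order. We choose $n_0$ so that the horizon consists of exactly $2^L$ cycles. If $T$ is not a multiple of $2^{L+1}d(2^L-1)$, we post the zero price in the surplus rounds at the end. This adds at most $2S^2N4^L$ to the loss, and we ignore these rounds in the proofs.

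> **Algorithm 2.** Probe$(c,B,R,\nu,\Theta)$
> 1. Set $Y_x=0$ for each probe $x$. Draw $\zeta_0\sim\mathrm{Lap}(2\nu)$.
> 2. Run one cycle. In each round $t$, add $B^\top(q_t-R)$ to $Y_{p_t}$.
> 3. Draw a fresh $\zeta\sim\mathrm{Lap}(4\nu)$. The step *fires* if $\max_x\|Y_x\|_2+\zeta\ge\Theta+\zeta_0$. If it does not fire and cycles remain available, return to line 2.
> 4. Publish whether the step fired. Publish $\hat Y_x=Y_x+Z_x$ for all $x$, with independent $Z_x\sim\mathrm{Lap}(\nu)^d$.

**Lemma 2.** *Consider two sequences of offloads $q_t$ and $q_t'$. The likelihoods of any outcome of the step differ by a factor of at most $e^{2\sigma/\nu}$, where $\sigma=\sum_t\|B^\top(q_t-q_t')\|_1$ is summed over the rounds played in that outcome. If the sequences differ in only one round, then, conditional on reaching that round, the outcomes are within total variation distance $\sigma/\nu$.*

*Proof.* The AboveThreshold algorithm with these noise scales is $(\sigma/\nu)$-private for queries of sensitivity $\sigma$ [21, Theorem 3.23]. Apply this to the queries up to the last cycle of the outcome. Line 4 contributes another factor $e^{\sigma/\nu}$.

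If the sequences differ in one round, that round is reached with the same probability under both. The conditional likelihood ratios therefore obey the same bound, and the distance is at most $\tanh(\sigma/\nu)\le\sigma/\nu$. ∎

Let $B_t$ be the matrix in use in round $t$. We set $B_t=0$ in rounds whose offload the government ignores.

**Definition 2.** An action $q$ of passenger $i$ in round $t$ is *tame* if
$$r_i(p_t,q)\le\frac{\|B_t^\top(q-q_i^*(p_t))\|_1}{17d}.$$
A mechanism *limits influence* if the following holds for every pure profile in which $i$ is tame after round $t$. Given the record up to round $t$, changing the action of $i$ in that round by $\delta$ changes the expected weighted utility of $i$ from later rounds by at most $a_{i,t}\|B_t^\top\delta\|_1/(17d)$.

**Lemma 3.** *If a mechanism limits influence, then under rational play all actions are almost surely tame.*

*Proof.* Take any strategy of passenger $i$. For $t=T,T-1,\dots,1$, replace each action in round $t$ that is not tame by $q_i^*(p_t)$. A replacement gains $a_{i,t}r_i(p_t,q)$ at once. By Definition 2, this strictly exceeds the later loss.

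The resulting strategy does not depend on the opponents. It is at least as good against every opposing profile. It is strictly better whenever the original strategy fails to be tame with positive probability. In that case the original strategy is weakly dominated and is not a best response. ∎

We next show that tame passengers supply accurate information. Put
$$g_t=q_t-R,\qquad r_t=\sum_ir_i(p_t,q_{i,t}),\qquad \ell_t(p)=\langle p,g_t\rangle-\sum_iC_i(q_{i,t}).$$
Then
$$\ell_t\le F_R\ \text{ on }\mathbb R^d,\qquad \ell_t(p_t)=F_R(p_t)-r_t. \tag{1}$$
For $j\le L+1$, let $\omega_j$ be the maximum of $F_R-F_R(c)$ on $\mathrm{conv}\{c\pm jb_s:s\le d\}$. By convexity and symmetry, $|F_R-F_R(c)|\le\omega_j$ on this set. Let $n_j$ be the number of rounds for which each probe of level $j$ is posted during the step. Our parameters will satisfy
$$\Theta\ge400\sqrt d\,L\nu,\qquad 2^{-L}TL\,\|B\|\,(N+\|R\|_1)\le\nu. \tag{2}$$

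We say that *the noise is small* if every $\mathrm{Lap}(b)$ variable drawn has absolute value at most $10Lb$.

**Lemma 4.** *Suppose that (2) holds, the noise is small, and all actions are tame. At the end of the step, the following hold for each probe $x$, of level $j$.*

*(a) $\|Z_x\|_2\le10\sqrt dL\nu\le\Theta/40$ and $\|Y_x\|_2\le2\Theta$. If the step fired, then $\max_{x'}\|Y_{x'}\|_2\ge0.85\,\Theta$.*

*(b) $r_t\le\omega_{j+1}/4$ whenever $p_t=x$, and $n_j\omega_{j+1}\le8L\Theta$.*

*(c) $0\le\sum_{t:p_t=x}\big(F_R(c)-\ell_t(c)\big)\le8L\Theta$.*

*Proof.* We have $|\zeta-\zeta_0|\le60L\nu\le0.15\,\Theta$. By (2), one cycle changes $Y_x$ by at most $\nu$ in norm. This gives (a).

Consider a passenger with action $q$ and sacrifice $r$ at price $x$, and let $\delta=q-q_i^*(x)$. For either choice of sign,
$$U_i(x\pm b_s)\ge U_i(x)-r\pm\langle b_s,q\rangle,\qquad U_i(x\mp b_s)\ge U_i(x)\mp\langle b_s,q_i^*(x)\rangle .$$
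Add these inequalities with the better sign and sum over $s$. Tameness gives
$$\sum_s\big[U_i(x+b_s)+U_i(x-b_s)-2U_i(x)\big]\ge\|B^\top\delta\|_1-dr\ge16\,dr .$$
Now sum over $i$. Each bracket becomes a second difference of $F_R$, which is at most $4\omega_{j+1}$. Hence $r_t\le\omega_{j+1}/4$.

Put $n_{L+1}=n_L/2$ and $\Omega=\max_{1\le j\le L+1}n_j\omega_j$. Since $n_j=2n_{j+1}$, we have $n_j\omega_{j+1}\le2\Omega$. For $j\le L$, the maximum $\omega_j$ is attained at a probe $x$ of level $j$. By (1), $\omega_j\le r_t+\langle g_t,x-c\rangle$ in each round at $x$. Summing over these rounds gives
$$n_j\omega_j\le\Omega/2+L\|Y_x\|_2\le\Omega/2+2L\Theta .$$
For the last level, $n_L\le2^{-L}T$ and $\omega_{L+1}\le(L+1)\|B\|(N+\|R\|_1)$, so (2) gives $n_{L+1}\omega_{L+1}\le\nu$. Therefore $\Omega\le4L\Theta$, which completes (b).

By (1), the sum in (c) is nonnegative and equals
$$n_j\big(F_R(c)-F_R(x)\big)+\sum_{t:p_t=x}r_t+\langle Y_x,B^{-1}(x-c)\rangle .$$
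This is at most $\Omega+\Omega/2+2L\Theta\le8L\Theta$. ∎

Both mechanisms below draw at most $2^{3L}$ Laplace variables, so the noise is small except with probability $2^{-11L}$. Both post prices in $[-1,2]^S$ and keep $\|B\|\le1/L$. A tame action then has utility in $[-1,2]$ and cost at most $3$, so the social cost is at most $4SNT$. The exceptional event thus adds at most $T$ to the expected loss. When bounding the loss, we may assume that the noise is small.

### B. Mechanism Design with One OD Pair per Passenger

Suppose that each $X_i$ lies on one coordinate axis. The problem then separates. We run an independent copy of the following algorithm, with $d=1$, for each OD pair $s$.

> **Algorithm 3.** Start with $I=[0,1]$. While cycles remain, repeat lines 1–3 at most $3L$ times.
> 1. Let $c$ be the midpoint of $I$. Set $b=|I|/(40L)$ and $\nu=700LbT/\epsilon$.
> 2. Run Probe$(c,b,Q_s,\nu,400L\nu)$.
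> 3. If it fired, take the $\hat Y_x$ of largest absolute value. Remove the top quarter of $I$ if this value is positive, and the bottom quarter otherwise.
>
> In all remaining rounds, post the midpoint of $I$.

**Theorem 2.** *Suppose that each passenger serves one OD pair and has a unique best response that is $\lambda$-Lipschitz in the price on $[0,1]$. Let $L=\lceil3\log_2(4SN(1+\lambda))\rceil$. Algorithm 3 is $\epsilon$-differentially private, and under rational play*
$$\mathbb E\Lambda^{\rm round}-\Lambda^*\le O\Big(\frac{SL^5}{\epsilon}\Big)\,T+2S^2N4^L .$$

*Proof.* *Privacy.* For a pure profile, the record determines all actions. Its likelihood is the product of the likelihoods of the step outcomes at those actions. Replacing one strategy changes each $q_t$ by some $\delta_t$ with $\|\delta_t\|_1\le2$. By Lemma 2, the log-likelihood changes by at most $\sum_t2\epsilon\|\delta_t\|_1/(700LT)\le\epsilon$.

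*Influence.* An action affects the future only through the outcome of its own step. Condition on the noise of the other copies. All later prices for this OD pair lie in $I$. So the later utilities per round of a tame passenger lie in an interval of length $|I|+b\le41Lb$. By Lemma 2, a change $\delta$ alters their expected weighted sum by at most
$$a_{i,t}\cdot41LbT\cdot b|\delta|/\nu\le a_{i,t}\,b|\delta|/17 .$$
By Lemma 3, all actions are tame.

*Loss.* Fix an OD pair. Let $F$ be its function $F_{Q_s}$, and let $p^*$ minimize $F$ on $[0,1]$. Condition (2) holds in every step.

The point $p^*$ is never removed. Indeed, $\ell_t(p^*)\le F(p^*)\le F(c)$, so Lemma 4(c) gives $Y_x(p^*-c)/b\le8L\Theta$. For the probe chosen in line 3, Lemma 4(a) shows that $Y_x$ has the sign of $\hat Y_x$ and that $|Y_x|\ge0.8\,\Theta$. If the sign is positive, then $p^*\le c+10Lb=c+|I|/4$. The other case is symmetric.

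The social cost of round $t$ is
$$\max_{p\in[0,1]}(-\ell_t(p))\le-F(p^*)+r_t+|g_t| .$$
At a probe of level $j$, applying (1) at $p_t\pm b$ gives $b|g_t|\le r_t+2\omega_{j+1}$. Hence $r_t+|g_t|\le3\omega_{j+1}/b$. By Lemma 4(b), one step loses at most $48L^2\Theta/b=O(L^4T/\epsilon)$. There are at most $3L$ steps.

In the remaining rounds, passengers respond optimally to a price $c$ with $|c-p^*|\le(3/4)^{3L}\le2^{-L}$. Each such round loses at most $\max_pF'(c)(c-p)$. We have $F'(p^*)(p^*-p)\le0$ for all $p\in[0,1]$. Also $|F'|\le N$, and $F'$ is $\lambda N$-Lipschitz. The loss in such a round is therefore at most $N(1+\lambda)2^{-L}\le1$. Summing over the OD pairs completes the proof. ∎

### C. Mechanism Design with Arbitrary Costs

When costs couple the OD pairs, supply may be very elastic in some unknown directions and inelastic in others. The matrix $B$ must learn this shape. A further difficulty is that the government measures imbalance only coarsely in the elastic directions, and this is what protects the price from manipulation. It must nevertheless correct that imbalance by the end. We resolve this by measuring past offload again, more precisely, as the remaining time shrinks and manipulation becomes less valuable.

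Set $L=\lceil3\log_2(4SN)\rceil$ and
$$M=10^9S^4L^8,\qquad \rho=11L\sqrt M,\qquad \alpha=\frac1{6SL},\qquad \gamma=\frac{5SL}M,$$
$$\vartheta=680S^{3/2}L\rho/\epsilon,\qquad D=160SL^3M,\qquad \Delta=\vartheta D .$$
If $\Delta>SN$, the mechanism always posts the zero price, which loses at most $SNT\le\Delta T$. Assume from now on that $\Delta\le SN$.

There are $K=\lceil\log_2N\rceil\le L/3$ phases. Phase $k=0,\dots,K-1$ starts with $H_k=2^{-k}T$ rounds remaining and lasts $H_k/2$ rounds. It uses
$$\nu_k=68SH_k/\epsilon,\qquad \Theta_k=\vartheta H_k=10\sqrt SL\rho\,\nu_k .$$

> **Algorithm 4.** For each phase $k$:
> 1. For each $m<k$, publish $\hat V_{m,k}=\tilde V_m+(B^{(m)})^{-\top}Z_{m,k}$, with fresh $Z_{m,k}\sim\mathrm{Lap}(\sqrt SL\nu_k)^S$. Set $R_k=(TQ-\sum_{m<k}\hat V_{m,k})/H_k$.
> 2. Set $c=0$ and $B=I/L$.
> 3. While cycles of this phase remain:
>    - Run Probe$(c,B,R_k,\nu_k,\Theta_k)$, and put $z_x=\hat Y_x/\Theta_k$.
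>    - Replace $c$ by the projection of $c-\alpha B\sum_xz_x$ onto $P$ in the norm $\|B^{-1}\cdot\|_2$.
>    - Replace $B$ by $B(I+\gamma\sum_xz_xz_x^\top)^{-1/2}$.
> 4. Let $B^{(k)}$ be the final matrix. Store, without publishing, $\tilde V_k=\Xi_k+\sum_{t\in\text{phase }k}q_t$, where $\Xi_k\sim\mathrm{Lap}(LH_k/\epsilon)^S$.
>
> In the last $H_K\le T/N$ rounds, post the zero price.

Within a phase, $\|B^\top\delta\|_2$ never increases, for any fixed $\delta$. In particular $\|B\|\le1/L$.

**Theorem 3.** *For arbitrary types, Algorithm 4 is $\epsilon$-differentially private, and under rational play*
$$\mathbb E\Lambda^{\rm total}-\Lambda^*\le O\Big(\frac{S^{17/2}L^{17}}{\epsilon}\Big)\,T+2S^2N4^L .$$
*Here $L=O(\log(SN))$, and the last term is polynomial in $S$ and $N$ and independent of $T$.*

The proof uses two more lemmas.

**Lemma 5.** *Algorithm 4 is $\epsilon$-differentially private and limits influence.*

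*Proof.* For privacy, add the vectors $\tilde V_k$ to the record. Line 1 is then post-processing, and the likelihood factors as in Theorem 2. Replacing one strategy changes the total offload of phase $k$ by at most $H_k$ in $\ell_1$. So $\tilde V_k$ contributes at most $\epsilon/L$ to the log-likelihood ratio. In each round, $\|B^\top\delta_t\|_1\le2\sqrt S/L$. By Lemma 2, the steps of phase $k$ together contribute at most $2\sqrt SH_k/(L\nu_k)\le\epsilon/L$. The sum over all phases is below $\epsilon$.

For influence, change one action in round $t$ of phase $k$ by $\delta$. Couple the two runs, using the same $\Xi_m$ in both, so that their records agree for as long as possible. While the records agree, all other actions agree. The records can first differ in only two ways.

- The outcome of the current step differs. By Lemma 2, this has probability at most $\|B_t^\top\delta\|_1/\nu_k$. At most $H_k$ rounds then remain.
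- The value $\hat V_{k,k'}$ differs for some $k'>k$, and $H_{k'}$ rounds remain. This has probability at most
$$\frac{\|(B^{(k)})^\top\delta\|_1}{2\sqrt SL\nu_{k'}}\le\frac{\|(B^{(k)})^\top\delta\|_2}{2L\nu_{k'}}\le\frac{\|B_t^\top\delta\|_1}{2L\nu_{k'}} .$$

Tame utilities lie in $[-1,2]$, and $H_k/\nu_k=\epsilon/(68S)$ for all $k$. The expected later utility therefore changes by at most
$$a_{i,t}\cdot3\Big(1+\frac K{2L}\Big)\frac{\epsilon\,\|B_t^\top\delta\|_1}{68S}\le a_{i,t}\frac{\|B_t^\top\delta\|_1}{17S}.\qquad∎$$

The next lemma analyzes one phase. Put $\Gamma=8SN^2$. Write $F_k=F_{R_k}$, and let $\bar\ell_k$ be the average of $\ell_t$ over phase $k$.

**Lemma 6.** *Suppose that the noise is small, all actions are tame, and $N+\|R_k\|_1\le\Gamma$. Then $\|(B^{(k)})^{-1}\|\le2L+\Gamma/\vartheta$. Moreover, if $p,p'\in P$ satisfy $F_k(p),F_k(p')\le F_k^*+\Delta$, then*
$$\bar\ell_k(p)\ge F_k^*-\frac\Delta{2L},\qquad \|(B^{(k)})^{-1}(p-p')\|_2\le2\rho .$$

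*Proof.* We drop the index $k$. Since $H\ge T/N$, condition (2) holds. Lemma 4(a) gives $\|z_x\|_2\le3$ and $\|Z_x\|_2\le\Theta/\rho$.

*The number of steps.* Let $W=(BB^\top)^{-1}$, which starts at $L^2I$. Let $v_x=\sum_{t:p_t=x}g_t$, summed within a step. The step adds $\gamma\sum_xy_xy_x^\top$ to $W$, where $y_x=(v_x+B^{-\top}Z_x)/\Theta$. So the new matrix $W'$ satisfies
$$\|W'\|\le\Big(1+\frac{4\gamma SL}{\rho^2}\Big)\|W\|+\frac{2\gamma}{\Theta^2}\sum_x\|v_x\|_2^2 .$$
Over the whole phase, the norms $\|v_x\|_2$ sum to at most $\Gamma H/2$. Also $4\gamma SLM/\rho^2\le1$. Throughout the first $M$ steps we therefore have
$$\|W\|\le e\Big(L^2+\frac{\gamma\Gamma^2}{2\vartheta^2}\Big)\le(2L+\Gamma/\vartheta)^2 .$$
During these steps, $\ln\det W$ grows by at most $2S\ln(2+\Gamma)\le2SL$.

A step that fires has some $\|z_x\|_2\ge0.8$, so it increases $\ln\det W$ by at least $\gamma/2$. Since $M\gamma/2>2SL$, the first $M$ steps cannot all fire. A step that does not fire ends the phase. So there are at most $M$ steps, and the first claim follows.

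*One step.* Fix $p$ as in the statement. Let $u=B^{-1}(p-c)$ and $\Psi=\|u\|_2^2$. Initially $\Psi\le SL^2$. We show by induction that $\Psi\le\rho^2$ throughout the phase.

Let $c'$ be the next center. Put $u'=B^{-1}(p-c')$, $z=\sum_xz_x$ and $s_x=\langle z_x,u'\rangle$. Projection is nonexpansive and $c\in P$, so $\|u'-u\|_2\le\alpha\|z\|_2\le1$. The optimality condition of the projection reads $\langle u'-u-\alpha z,u'\rangle\le0$. It implies $\|u'\|_2^2\le\|u\|_2^2+2\alpha\sum_xs_x$. After $B$ is updated, the new value of $\Psi$ is
$$\Psi'=\|u'\|_2^2+\gamma\sum_xs_x^2\le\Psi+2\alpha\sum_x\Big(s_x+\frac{|s_x|}{32L}\Big). \tag{3}$$
Here we used $|s_x|\le3(\rho+1)\le4\rho$ and $4\gamma\rho\le\alpha/(16L)$.

Define $\beta_x=\Theta^{-1}\sum_{t:p_t=x}(\ell_t(p)-F(c))$. By Lemma 4(c), $\beta_x$ is within $8L$ of $\langle Y_x,u\rangle/\Theta$. That number differs from $s_x$ by at most $\|z_x\|_2\|u'-u\|_2+\|Z_x\|_2\|u\|_2/\Theta\le4$. Also $\ell_t(p)\le F(p)\le F(c)+\Delta$. For $x$ of level $j$, we conclude that
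$$|s_x-\beta_x|\le9L,\qquad \beta_x\le n_jD/H. \tag{4}$$

*Summation.* Let $A^+$ and $A^-$ be the sums of the positive and negative parts of all $s_x$ so far. There are at most $2SLM$ terms and at most $H/2$ rounds. So (4) gives $A^+\le18SL^2M+D/2\le D$. Summing (3) yields
$$0\le\Psi'\le SL^2+2\alpha\Big[\Big(1+\frac1{32L}\Big)A^+-\Big(1-\frac1{32L}\Big)A^-\Big]. \tag{5}$$
Thus $\Psi'\le SL^2+4\alpha D\le\rho^2$, which closes the induction. Applying this bound to $p$ and $p'$ at the end of the phase gives the last claim.

The nonnegativity in (5) gives $A^--A^+\le SL^2/\alpha+D/(8L)$. By (4), the sum of all $\beta_x$ in the phase is therefore at least
$$-6S^2L^3-\frac D{8L}-18SL^2M\ge-\frac D{4L}.$$
Every center satisfies $F(c)\ge F^*$, so $\sum_t(\ell_t(p)-F^*)\ge-\Theta D/(4L)$. Dividing by $H/2$ proves the remaining claim. ∎

We can now prove the main theorem.

*Proof of Theorem 3.* Privacy is part of Lemma 5. By Lemmas 3 and 5, all actions are tame. Small noise implies
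$$\|\Xi_k\|_1\le\vartheta H_k,\qquad \|Z_{m,k}\|_2\le\sqrt SL\vartheta H_k/\rho. \tag{6}$$
Write $R_k=R_k^\circ+e_k$, where
$$R_k^\circ=\frac{TQ-\sum_{m<k}\tilde V_m}{H_k},\qquad e_k=-\frac1{H_k}\sum_{m<k}(B^{(m)})^{-\top}Z_{m,k}.$$
For the analysis, also define $R_K=R_K^\circ$ and $e_K=0$.

*Lemma 6 applies in every phase.* For $k<K$, we have $\|R_k^\circ\|_1\le(SN+N+2\vartheta)2^k\le4SN^2$. If the lemma applied in all earlier phases, then (6) gives
$$\|e_k\|_1\le kSL(2L\vartheta+\Gamma)/\rho\le\Gamma/4 .$$
Hence $N+\|R_k\|_1\le\Gamma$, and the claim follows by induction.

*The sets of good prices are nested.* Let $\Delta_k=\Delta(1-k/L)$ and
$$P_k=\{p\in P:F_k(p)\le F_k^*+\Delta_k\}.$$
We prove by induction that $P_0\supseteq\dots\supseteq P_K$. Suppose that this holds up to $P_k$. Let $\bar g$ be the gradient of $\bar\ell_k$. The definitions give
$$F_{k+1}=F_k+\langle\bar g+\xi,\cdot\rangle,\qquad \xi=2e_k-e_{k+1}+2\Xi_k/H_k .$$
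Let $p^*$ minimize $F_k$ on $P$, and let $p\in P_k$. Since $\bar\ell_k(p^*)\le F_k^*$, Lemma 6 gives $\langle\bar g,p-p^*\rangle\ge-\Delta/(2L)$. Both points lie in $P_m$ for every $m\le k$. So Lemma 6 and (6) also give
$$|\langle\xi,p-p^*\rangle|\le3K\cdot2\sqrt SL\vartheta+2\vartheta\le\Delta/(2L).$$
Hence $\langle\bar g+\xi,p-p^*\rangle\ge-\Delta/L$ on $P_k$.

Now take $p\in P\setminus P_k$, and put $h=(F_k(p)-F_k^*)/\Delta_k>1$. By convexity, $p^*+(p-p^*)/h\in P_k$. Therefore
$$F_{k+1}(p)-F_{k+1}(p^*)\ge h\Delta_k-h\Delta/L>\Delta_{k+1}.$$
So $p\notin P_{k+1}$, which completes the induction.

*The social cost.* Let $p^\circ$ minimize $F_K$ on $P$. It lies in every $P_k$. Sums over $t$ below run over the rounds of the phases. The last $H_K$ rounds have zero inconvenience cost and nonnegative offload.

Since $G\le N$ on $P$, every $p\in P$ satisfies $\langle p,R_K\rangle\le\langle p^\circ,R_K\rangle-G(p^\circ)+N$. By (6), the vectors $H_KR_K$ and $TQ-\sum_tq_t$ differ by at most $2\vartheta T$ in $\ell_1$. Using $H_KN\le T$, we obtain
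$$\pi\Big(TQ-\sum_tq_t\Big)\le\Big\langle p^\circ,TQ-\sum_tq_t\Big\rangle-H_KG(p^\circ)+(1+4\vartheta)T .$$
Adding the inconvenience costs and rearranging gives
$$\Lambda^{\rm total}\le-TF_Q(p^\circ)+\sum_{k<K}\frac{H_k}2\big(F_k(p^\circ)-\bar\ell_k(p^\circ)\big)+(1+4\vartheta)T .$$
The first term is at most $\Lambda^*$. By Lemma 6, each difference in the sum is at most $\Delta+\Delta/(2L)$. Hence $\Lambda^{\rm total}-\Lambda^*\le2\Delta T$, and $\Delta=O(S^{17/2}L^{17}/\epsilon)$. ∎

## VI. A Worst-Case Study

We finally show that Theorem 1 is optimal up to a constant, and that the leading term of Theorem 2 is optimal up to logarithmic factors.

**Proposition 1.** *Let $N\ge2S\lceil1/\epsilon\rceil$. There is a prior on instances in which each passenger serves one OD pair and has a $100$-Lipschitz best response, with the following property. Consider any $\epsilon$-differentially private mechanism in either setting, and any behavior of passengers who initially know only their own types. Then the expectation of $\Lambda^{\rm mean}-\Lambda^*$ is at least $ST/(50\epsilon)$.*

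*Proof.* Let $n=\lceil1/\epsilon\rceil$ and $Q_s=n$. Give each OD pair two groups of $n$ passengers, and let all other passengers have $X_i=\{0\}$. An independent fair coin for each pair decides whether the members of its first group can each supply up to one unit for free, or can supply nothing. Members of the second group can each supply up to one unit at cost $q/2$.

Let $x_1$ and $x_0$ be the expected supply per round of the second group when the first is available and unavailable, respectively. In these two cases the pair contributes $0$ and $n/2$ to $\Lambda^*/T$. Its loss per round is at least $x_1/2$ and $(n-x_0)/2$, respectively.

The second group's supply depends on the coin only through the record. Applying Definition 1 a total of $n$ times gives $x_1\ge e^{-\epsilon n}x_0\ge e^{-2}x_0$. So the expected loss per pair and round is at least $n/(4e^2)$.

Now add $q^2/200$ to every cost. Best responses become $100$-Lipschitz, and no social cost decreases. The benchmark $\Lambda^*$ increases by at most $SnT/100$. Since $1/(4e^2)-1/100>1/50$, the claim follows. ∎

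By Jensen's inequality, the same lower bound holds for $\mathbb E\Lambda^{\rm total}$ and $\mathbb E\Lambda^{\rm round}$.

## VII. Conclusions

A common, differentially private price can be nearly efficient even when every passenger tries to manipulate it. With binding bids, the optimal loss per round is $\Theta(S/\epsilon)$. With posted prices alone, it is at most polylogarithmic in the number of passengers, however patient they are.

The guarantees under one-way communication require a horizon that is polynomial in $S$ and $N$. They also require that passengers learn about each other's actions only through the record. The constants and exponents in Theorem 3 are large, and we have not optimized them. We leave open whether its dependence on $S$ can be made linear, and whether deficits can be charged in every round when costs couple the OD pairs.
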